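\documentclass[12pt]{amsart}
\usepackage{amssymb}

\def\e{\text{\rm e}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\K{\mathcal{K}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\LL{\mathcal{L}}
\def\OO{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}

\title[Recovering beliefs from prices]{Recovering Beliefs from Prices in the Infinite-Horizon Consumption Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the inverse of the infinite-horizon consumption problem. Prices and preferences are given and consumption is not observed. We look for the probability laws, locally equivalent to the pricing measure, under which the investor chooses to hold only the asset in positive supply. We prove that there is exactly one such law if relative risk aversion is bounded and at least one, the discount rate is positive, yields are non-negative, and a moment condition holds. No Markov, stationarity or recurrence assumption is needed. For power utility and a bank account with a one-dimensional diffusion rate or a multi-factor Vasicek rate, we decide, under the same moment condition, whether there is no such law, exactly one, or a continuum. In the Vasicek model the three cases occupy explicit intervals of discount rates.
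\end{abstract}

\maketitle

\section{Introduction}

Suppose that bonds and interest rate derivatives are priced by a risk-neutral measure $\Q$, under which the short rate solves
\begin{equation}\label{r}
dr_t=\mu(r_t)\,dt+\sigma(r_t)\,dW_t .
\end{equation}
One unit deposited in the bank grows to $G_t=\exp\int_0^t r_s\,ds$. An investor who deposits $v>0$ and consumes at rate $C$ has wealth
\begin{equation}\label{V}
V_t=G_t\Big(v-\int_0^t \frac{C_s}{G_s}\,ds\Big).
\end{equation}
He ranks consumption rates by the expectation of $\int_0^\infty \e^{-\gamma t}U(C_t)\,dt$ under some law $\mathbb P$, which we call his \emph{belief}.

For power utility with exponent $\alpha\in(0,1)$, Synowiec \cite{S} studied this investor when only the bank account is available (Problem A) and when bonds are traded as well (Problem C). In Problem C he takes $\mathbb P=\Q$ and observes that in the usual models the investor wants to sell bonds short. He also shows that Brownian and geometric Brownian rates make the value infinite. Bonds are in zero net supply, so in neither case could such investors have produced the prices they face. This suggests reversing the question. Call a belief \emph{supporting} if an investor who holds it, and who may trade every claim, has an optimal consumption rate which he can finance from $G$ alone.

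\bigskip
\noindent\textbf{Problem D} Given \eqref{r}, $\gamma$ and $U(y)=y^\alpha/\alpha$, where $\alpha<1$ and $\alpha\neq0$, decide whether a supporting belief exists and whether it is unique. This is done in Theorems \ref{t-D} and \ref{t-test}.

\bigskip
\noindent\textbf{Problem E} Answer the same questions for a general utility function and a general return process $G$, such as a stock index with dividends reinvested. Now $\Q$ is the pricing measure for the num\'eraire $G$. See Theorems \ref{t-gen} and \ref{t-rec}.

\bigskip
Our results assume that relative risk aversion lies between two positive constants and that certain powers of $G_t$ have finite prices; see \textbf{(H.1)} and \textbf{(H.2)}. Theorem \ref{t-rec} says that if, in addition, risk aversion is at least one, $\gamma>0$ and yields are non-negative, then there is exactly one supporting belief. The filtration is arbitrary and $G$ may jump.

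Outside this range both existence and uniqueness can fail. In Problem D, if the scale function of \eqref{r} is unbounded, there is exactly one supporting belief if and only if the perpetuity
\begin{equation}\label{A-intro}
A=\int_0^\infty \e^{\frac1{1-\alpha}\left(-\gamma t+\alpha\int_0^t r_s ds\right)}dt
\end{equation}
is finite $\Q$-a.s. The expectation of $A$ is the function $N$ on which the solution of Problems A and C in \cite{S} is built. In the Vasicek model $dr_t=(a-br_t)dt+\sigma dW_t$ with $b>0$, the number of supporting beliefs is
$$
\begin{array}{ll}
\text{zero} & \text{if } \gamma\le \frac{\alpha a}{b}-\frac{\alpha^2\sigma^2}{2b^2},\\[3pt]
\text{a continuum} & \text{if } \frac{\alpha a}{b}-\frac{\alpha^2\sigma^2}{2b^2}<\gamma\le\frac{\alpha a}{b},\\[3pt]
\text{one} & \text{if } \gamma>\frac{\alpha a}{b}.
\end{array}
$$
Theorem \ref{t-Vck} gives the corresponding result for any number of factors.

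Later work on the direct problem, such as \cite{GW} and \cite{GHH}, takes the belief as given. The inverse problem meets two other lines of research. First, a supporting belief is an equilibrium of a Cox--Ingersoll--Ross economy \cite{CIR} with one technology, so we are asking which arbitrage-free models are equilibrium models. Jin and Glasserman \cite{JG} construct an economy to fit a given term structure model; see also \cite{Nak}. For us the technology and the preferences are prescribed.

Second, Ross \cite{Ross} recovers $\mathbb P$ from $\Q$ for a finite Markov chain whose pricing kernel is transition independent. On general state spaces uniqueness is obtained from boundary conditions or from recurrence under the unknown law \cite{CY,QL,Wal}, and it may fail for transient diffusions \cite{Park}. The law so obtained is not the investor's if the pricing kernel has a non-trivial martingale component \cite{BHS}. We do not assume transition independence or recurrence under $\mathbb P$. In exchange, and unlike Ross, we take the utility function as known. With known utility the belief can be read off from prices if consumption is observed (compare \cite{CZ}), if only terminal wealth matters \cite{BP}, or if utility is logarithmic \cite{Mar}. Otherwise consumption itself depends on the unknown belief. Campbell \cite{Cam} eliminated it by a log-linear approximation. We know of no earlier exact existence and uniqueness theorem for this situation.

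Our method is to read the equilibrium condition as the Euler equation of a convex \emph{minimization} problem under $\Q$. That reciprocal marginal utility is a martingale at a cost minimum is familiar from contract theory \cite{Rog}. For power utility the minimization is an optimal liquidation problem, solved on a finite horizon by Schied \cite{Sch} and by Ankirchner, Jeanblanc and Kruse \cite{AJK}. The martingale optimality condition and the backward equation \eqref{Y} appear in \cite{AJK}. Nielsen \cite{Nie} proves uniqueness for a linear, finite-horizon version of \eqref{main}, which he reaches from pension design. On the infinite horizon there are two natural minimization problems, and uniqueness depends on the gap between them.

\section{Preliminaries}

The space $(\Omega,\F,(\F_t),\Q)$ satisfies the usual conditions and $\F_0$ is trivial. The symbols $\E$, $\E_t=\E(\,\cdot\mid\F_t)$ and ``a.s.'' refer to $\Q$, and ``a.e.'' refers to $dt\otimes d\Q$. Martingales are c\`adl\`ag. The return process $G$ is positive, adapted and c\`adl\`ag, $G_0=1$, and $1/G$ has locally bounded paths. A payment $\zeta$ at time $s$ has the price $G_t\E_t[\zeta/G_s]$ at time $t$. In particular, zero-coupon bonds cost $p(t,s)=\E_t[G_t/G_s]$.

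Throughout, $\gamma\in\mathbb R$ and the following hypothesis is in force.

\smallskip\noindent\textbf{(H.1)} $U\in C^2((0,\infty))$, $U'>0$, and there are constants $R_0,R_1$ with
$$
0<R_0\le -yU''(y)/U'(y)\le R_1<\infty,\qquad y>0 .
$$
Replacing $U$ by a multiple of $U(v\,\cdot)$, we assume that $v=1$ and $U'(1)=1$.

\begin{df}
A \emph{belief} is a strictly positive martingale $Z$ with $Z_0=1$; it defines $\mathbb P$ on $\F_t$ by $d\mathbb P=Z_t\,d\Q$. A positive progressively measurable process $C$ is \emph{affordable} if $\E\int_0^\infty C_t/G_t\,dt\le1$. An affordable $\hat C$ is \emph{optimal} for $Z$ if there is no affordable $C$ for which
$$
\E\int_0^\infty Z_t\e^{-\gamma t}\big(U(C_t)-U(\hat C_t)\big)\,dt
$$
is defined and positive. The belief is \emph{supporting} if it has an optimal $\hat C$ whose wealth process \eqref{V} is non-negative.
\end{df}

This is the static form of Problem C, with all claims traded. If $\hat C$ has finite expected utility, optimality has its usual meaning. Put
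$$
\phi_t(x)=\frac{\e^{\gamma t}}{G_tU'(G_tx)},\quad x>0,\qquad \phi_t(0)=0 .
$$
By \textbf{(H.1)}, $R_0\le x\phi_t'(x)/\phi_t(x)\le R_1$. Hence $\phi_t$ is an increasing bijection of $[0,\infty)$, and
\begin{gather}
k^{R_0}\phi_t(x)\le\phi_t(kx)\le k^{R_1}\phi_t(x),\qquad k\ge1,\label{scal}\\
\underline g_t\,\phi_0(x)\le\phi_t(x)\le\overline g_t\,\phi_0(x),\label{g}
\end{gather}
where $\underline g_t$ and $\overline g_t$ are the smaller and the larger of $\e^{\gamma t}G_t^{R_i-1}$, $i=0,1$. Define
$$
w_t=\phi_t^{-1}(1),\qquad A=\int_0^\infty w_t\,dt .
$$

\begin{df}
With a non-negative martingale $M$ we associate
$$
x_t=\phi_t^{-1}(M_t),\qquad X_t=1-\int_0^tx_s\,ds .
$$
We call $M$ \emph{feasible} if $X_\infty\ge0$ a.s., and \emph{exhaustive} if $M$ is strictly positive and $X_\infty=0$ a.s. A superscript on $M$ carries over to the associated processes.
\end{df}

\begin{prop}\label{p-ver}
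The map $M\mapsto M/M_0$ is a bijection from exhaustive martingales onto supporting beliefs. The optimal consumption is $\hat C=Gx$.
\end{prop}

\noindent\textbf{Proof} Let $M$ be exhaustive, $Z=M/M_0$ and $\hat C=Gx$. Then $Z_t\e^{-\gamma t}U'(\hat C_t)=1/(M_0G_t)$, so by concavity
$$
Z_t\e^{-\gamma t}\big(U(C_t)-U(\hat C_t)\big)\le\frac{C_t-\hat C_t}{M_0G_t}.
$$
For affordable $C$ the right side is integrable and its integral is non-positive. Since $V=GX\ge0$, the belief is supporting.

Conversely, let $Z$ be supporting and $x=\hat C/G$. Then $\E\int_0^\infty x\,dt=1$, for otherwise a multiple of $\hat C$ would be better. As $V\ge0$, we get $\int_0^\infty x\,dt=1$ a.s. The derivative of $Z_t\e^{-\gamma t}U(G_tx)$ in $x$ is $Z_t/\phi_t(x)$. Suppose that $Z/\phi(x)$ is not a.e.\ constant. Then there are $a<b$ and progressive sets $D_1\subset\{Z/\phi(x)<a\}$, $D_2\subset\{Z/\phi(x)>b\}$, of finite positive measures $|D_i|$, on which $1/x$ and $Z/\phi(x)$ are bounded. The perturbation $x+\varepsilon(\chi_{D_2}/|D_2|-\chi_{D_1}/|D_1|)$ keeps the price fixed, and its gain in utility has derivative at least $b-a$ at $\varepsilon=0$. This contradicts optimality. Thus $\phi(x)=mZ$ a.e.\ for a constant $m>0$, and $mZ$ is exhaustive. By monotonicity, no other multiple of $Z$ is. $_\square$

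\bigskip
By the \emph{power case} we mean $U(y)=y^\alpha/\alpha$ with $\alpha<1$, $\alpha\ne0$. We then write
$$
R=R_0=R_1=1-\alpha,\qquad \Lambda_t=\e^{\gamma t}G_t^{-\alpha},
$$
so that $\phi_t(x)=\Lambda_tx^R$ and $w=\Lambda^{-1/R}$. If $G$ is the bank account, $A$ is given by \eqref{A-intro}. The task is to find all positive martingales with
\begin{equation}\label{main}
\int_0^\infty w_tM_t^{1/R}\,dt=1\qquad\text{a.s.}
\end{equation}
The consumption--wealth ratio is $c_t=x_t/X_t$, and it determines the belief through
\begin{equation}\label{Mc}
M_t=\Lambda_tc_t^R\exp\Big(-R\int_0^tc_s\,ds\Big).
\end{equation}

\section{Solution to Problem E}

We need one more hypothesis. It is assumed from now on, except in Remark \ref{rem-H2}.

\smallskip\noindent\textbf{(H.2)} For every $T>0$, \ $\E\int_0^T\big(G_t^{R_0-1}+G_t^{R_1-1}\big)\,dt<\infty$.

\smallskip
If $R_1\le1$, it holds whenever the bond prices $p(0,\cdot)$ are locally integrable.

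Let $\X_-$ be the set of \emph{plans}, that is, of progressively measurable $z\ge0$ with $\int_0^\infty z_t\,dt=1$ a.s. Let $\X_+$ consist of the plans that vanish after some deterministic time. Define
$$
\Psi_t(a)=\int_0^{|a|}\phi_t(y)\,dy,\qquad \K(z)=\E\int_0^\infty\Psi_t(z_t)\,dt,\qquad \kappa_\pm=\inf_{z\in\X_\pm}\K(z).
$$
We call $\K(z)$ the \emph{cost} of $z$. By \eqref{g} and \textbf{(H.2)}, bounded plans in $\X_+$ have finite cost, so $\kappa_-\le\kappa_+<\infty$. The next two theorems are proved in Section \ref{s-proofE}.

\begin{theorem}\label{t-gen}
Assume \textbf{(H.1)}, \textbf{(H.2)} and $A<\infty$ a.s. Then a supporting belief exists. It is unique if and only if $\kappa_-=\kappa_+$. In that case it is proportional to $\phi_t(x_t)$, where $x$ is the unique plan of least cost.
\end{theorem}

\begin{theorem}\label{t-rec}
Assume \textbf{(H.1)} with $R_0\ge1$, and \textbf{(H.2)}. Suppose that for some $\rho\ge0$,
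$$
p(t,s)\le\e^{\rho(s-t)}\quad\text{for all }t\le s,\qquad \delta:=\frac{\gamma-(R_1-1)\rho}{R_1}>0 .
$$

\noindent $i)$ There is exactly one supporting belief.

\noindent $ii)$ In the power case, let $\tilde G$ be a second return process which satisfies these assumptions and equals $G$ on $[0,T]$. Then the two consumption--wealth ratios satisfy
$$
1-\e^{-\delta(T-t)}\le \frac{c_t}{\tilde c_t}\le\frac1{1-\e^{-\delta(T-t)}},\qquad t<T .
$$
\end{theorem}

The case $\rho=0$, $\gamma>0$ is the one quoted in the Introduction. By $ii)$ and \eqref{Mc}, prices at distant maturities have an exponentially small effect on the recovered density over a fixed period.

\begin{remark}
Since every $U$ and $\gamma$ allowed in Theorem \ref{t-rec} have a supporting belief, prices alone cannot distinguish between them. In the power case, however, $c_0^R=(1+R)\kappa_-$ by Proposition \ref{p-min} below. The infimum is attained, so this number is strictly increasing in $\gamma$. Within the range of the theorem, prices, risk aversion and today's consumption--wealth ratio therefore determine both the discount rate and the belief.
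\end{remark}

\begin{remark}\label{rem-H2}
Hypothesis \textbf{(H.2)} cannot be dropped from Theorem \ref{t-rec}. Take the power case with $R>1$ and $\gamma>0$. Let $G=1$ on $[0,1)$ and $G=\zeta\ge1$ afterwards, where $\E\zeta^{R-1}=\infty$, and let $G$ generate the filtration. An exhaustive $M$ would be deterministic before time $1$ and constant after it. Then \eqref{main} makes $M_1$ a positive multiple of $\zeta^{R-1}$, which is not integrable.
\end{remark}

\section{Solution to Problem D}

In this section we are in the power case and $G$ is the bank account.

\smallskip\noindent\textbf{(H.3)} The coefficients of \eqref{r} are locally Lipschitz on an open interval $\OO$, $\sigma>0$, and the solution never leaves $\OO$. The filtration is generated by a finite-dimensional Brownian motion of which $W$ is a coordinate. Hypothesis \textbf{(H.2)} holds for every initial rate.

\smallskip
Beliefs are not required to be Markovian and may depend on the other coordinates. Let $\LL f=\frac12\sigma^2f''+\mu f'$, let $\E^r$ indicate the initial rate, and put
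$$
u_\pm(r)=\inf_{z\in\X_\pm}\E^r\int_0^\infty\Lambda_tz_t^{1+R}\,dt,\qquad I_\pm=\int_0^\infty u_\pm(r_t)^{1/R}\,dt .
$$
Clearly $I_-\le I_+$. The next two theorems are proved in Section \ref{s-proofD}.

\begin{theorem}\label{t-D}
Assume \textbf{(H.3)}. The functions $u_\pm$ belong to $C^2(\OO)$ and solve
\begin{equation}\label{ode}
\LL u+(\gamma-\alpha r)u=R\,u^{1+1/R}.
\end{equation}
Each is either positive or identically zero. They are non-increasing if $\alpha>0$ and non-decreasing if $\alpha<0$. Moreover:

\noindent $i)$ If $I_-=\infty$ a.s., there is exactly one supporting belief.

\noindent $ii)$ If $\Q(I_+<\infty)>0$, there is none.

\noindent $iii)$ In the remaining case there is a continuum of them.

\noindent In cases $i)$ and $iii)$ there is a supporting belief under which $(r_t)$ is a diffusion with drift $\mu+\sigma^2u_+'/u_+$.
\end{theorem}

The following tests do not require solving \eqref{ode}.

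\begin{theorem}\label{t-test}
Assume \textbf{(H.3)}.

\noindent $i)$ If $A<\infty$ a.s., there is exactly one supporting belief. If the scale function of \eqref{r} is unbounded, the converse also holds.

\noindent $ii)$ If $(r_t)$ is recurrent under $\Q$, a supporting belief exists if and only if
$$
\gamma>\gamma_*:=-\limsup_{t\to\infty}\frac1t\log\E\,\e^{-\alpha\int_0^tr_sds}.
$$

\noindent $iii)$ If $(r_t)$ is positive recurrent under $\Q$ and its invariant law has a finite mean $\bar r$, there is exactly one supporting belief if and only if $\gamma>\alpha\bar r$.
\end{theorem}

\begin{remark}
In cases $i)$ and $iii)$ of Theorem \ref{t-D} put $K=1/u_+$, and let $\hat\LL$ be the generator with the recovered drift. Then $\hat\LL K=-K^2\LL u_+$, so \eqref{ode} becomes
$$
\hat\LL K+(\alpha r-\gamma)K+(1-\alpha)K^{\frac{\alpha}{\alpha-1}}=0 .
$$
This is the Hamilton--Jacobi--Bellman equation of Problem A in \cite{S}. The value is finite, since $\E\int_0^\infty Z_t\e^{-\gamma t}\hat C_t^\alpha dt=1/M_0=K(r_0)$. For comparison, Ross recovery rests on the linear equation $\LL h+(\gamma-r)h=0$; see \cite{Park}.
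\end{remark}

\section{Analytical tools}

If $M\ge0$ is a martingale and $z\ge0$ is progressively measurable, Tonelli's theorem gives
\begin{equation}\label{ton}
\E_t\int_t^TM_sz_s\,ds=\E_t\Big[M_T\int_t^Tz_s\,ds\Big].
\end{equation}
In particular, $\E\int_0^\infty Mz\,dt=M_0$ for $z\in\X_+$, and every feasible $M$ satisfies
\begin{equation}\label{MX}
\E_t\int_t^\infty M_sx_s\,ds\le M_tX_t .
\end{equation}
We shall also use the tangent inequality
\begin{equation}\label{tan}
\Psi_t(a)\ge\Psi_t(x_t)+M_t(a-x_t).
\end{equation}

\begin{lemma}\label{l-ineq}
For $\varepsilon\in(0,1)$ there is $k=k(\varepsilon,R_0,R_1)$ such that, omitting the index $t$,
\begin{align}
\Psi(a+b)&\le(1+\varepsilon)\Psi(a)+k\Psi(b),\label{i1}\\
|a|&\le\varepsilon w+k\Psi(a)\label{i2}
\end{align}
for real $a,b$, and for $a,b\ge0$,
\begin{equation}\label{i3}
\Psi(a-b)\le\varepsilon\big(\Psi(a)+\Psi(b)\big)+k\big[\Psi(a)+\Psi(b)-2\Psi(\tfrac{a+b}2)\big].
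\end{equation}
\end{lemma}

\noindent\textbf{Proof} By \eqref{scal}, $\Psi(\lambda a)\le\lambda^{1+R_1}\Psi(a)$ for $\lambda\ge1$. Considering separately $|b|\le\eta|a|$ and $|b|>\eta|a|$, with $\eta$ small, gives \eqref{i1}. If $|a|>\varepsilon w$, then $\Psi(a)\ge\frac12|a|\phi(\varepsilon w/2)\ge\frac12|a|(\varepsilon/2)^{R_1}$, which gives \eqref{i2}.

In \eqref{i3} let $a\ge b$. If $a-b\le\varepsilon a$, convexity suffices. Otherwise, by Taylor's formula, the bracket is at least
$$
\int_{(a+b)/2}^a(a-y)\phi'(y)\,dy\ge\frac{(a-b)^2}{8}\,\frac{R_0\phi(a/2)}{a}\ge\frac{\varepsilon^2R_0}{2^{3+R_1}}\,\Psi(a).\qquad_\square
$$

\begin{lemma}\label{l-pos}
If $M$ is feasible, then a.s.\ $X_t>0$ for all finite $t$. If also $X_\infty=0$ a.s., then $M$ is exhaustive.
\end{lemma}

\noindent\textbf{Proof} Let $t\le T$ and $H_t=\E_t\int_T^{T+1}\overline g_s\,ds$. Apply \eqref{tan} at times $s\ge t$ with $a=2X_t\chi_{[T,T+1]}(s)$ and integrate. By \eqref{g} and \eqref{MX},
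$$
2X_t\,\phi_0(2X_t)H_t\ge2M_tX_t-M_tX_t .
$$
Hence $\underline g_t\phi_0(x_t)\le M_t\le2H_t\phi_0(2X_t)$ on $\{X_t>0\}$. The paths of $H/\underline g$ are bounded on $[0,T]$. By \eqref{scal} there is a finite random $k$ such that $x_t\le kX_t$ for almost all $t\le T$ with $X_t>0$. Thus $X_T\ge\e^{-kT}$. Finally, a non-negative martingale that reaches zero stays there, and on this event $X_\infty>0$. $_\square$

\bigskip
The rest of this section concerns the power case. We write
$$
\|z\|^{1+R}=\E\int_0^\infty\Lambda_t|z_t|^{1+R}dt=(1+R)\K(z).
$$
For feasible $M$ we put $c=x/X$ and $Y=M/X^R=\Lambda c^R$.

\begin{lemma}\label{l-hold}
$i)$ Let $M$ be feasible and $z\ge0$ progressively measurable. On the event $\{\E_t\int_t^\infty Mz\,ds=M_t\}$,
$$
Y_t\le\E_t\int_t^\infty\Lambda_sz_s^{1+R}\,ds .
$$
In particular, $M_t\le Y_t\le\E_t\int_T^{T+1}\Lambda_s\,ds$ for $t\le T$.

\noindent $ii)$ Let $S\ge0$ be a martingale with $S_0>0$ and
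$$
D(S):=\E\int_0^\infty S_t(S_t/\Lambda_t)^{1/R}dt<\infty .
$$
Then $z\mapsto\E\int_0^\infty Sz\,dt$ is continuous for $\|\cdot\|$, and $(1+R)\kappa_+\ge S_0^{1+R}D(S)^{-R}$.

\noindent $iii)$ If $\sup_t\E\Lambda_t<\infty$, then $\kappa_+=0$.
\end{lemma}

\noindent\textbf{Proof} Since $M=\Lambda x^R$, H\"older's inequality and \eqref{MX} give
$$
\E_t\int_t^\infty Mz\,ds\le(M_tX_t)^{\frac R{1+R}}\Big(\E_t\int_t^\infty\Lambda z^{1+R}ds\Big)^{\frac1{1+R}},
$$
which proves $i)$. Similarly $\E\int_0^\infty S|z|\,dt\le\|z\|D(S)^{R/(1+R)}$, and the left side equals $S_0$ on $\X_+$. This proves $ii)$. For $iii)$ take $z=\chi_{[0,T]}/T$ and let $T\to\infty$. $_\square$

\begin{lemma}\label{l-cont}
Suppose that all martingales are continuous. Let $M^1$ be exhaustive, and let $M^0$ be feasible with $X^0_\infty=0$ a.s.\ on $\{A<\infty\}$. Then every $m$ with $M_0^0<m<M_0^1$ is the initial value of an exhaustive martingale.
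\end{lemma}

\noindent\textbf{Proof} Put $q=1+1/R$. For any feasible martingale we have $c=wY^{1/R}$, so the product rule shows that
\begin{equation}\label{Y}
Y_t-R\int_0^tw_sY_s^q\,ds\quad\text{is a local martingale}.
\end{equation}
Solve, path by path,
$$
\dot\Delta_t=Rw_t\big[(Y^0_t+\Delta_t)^q-(Y_t^0)^q\big],\qquad\Delta_0=m-M_0^0>0,
$$
and let $\tau=\inf\{t:Y^0_t+\Delta_t=Y^1_t\}$. The solution is increasing and adapted. It cannot blow up before $\tau$, because $Y^1$ is continuous. Set $Y=Y^0+\Delta$ up to $\tau$ and $Y=Y^1$ afterwards. Then $Y$ is continuous, satisfies \eqref{Y}, and $0<Y\le Y^1$.

Define $X_t=\exp(-\int_0^twY^{1/R}ds)$ and $M=YX^R$. By \eqref{Y}, $M$ is a positive local martingale with $M_0=m$. By Lemma \ref{l-hold}$\,i)$ applied to $M^1$, it is dominated on each $[0,T]$ by a uniformly integrable martingale. Hence it is a martingale. Also $-\dot X=wM^{1/R}$, so $X$ is the process associated with $M$.

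On $\{\tau<\infty\}$ we have $X_\infty=X_\tau X^1_\infty/X^1_\tau=0$. On $\{\tau=\infty\}$ the inequality $\dot\Delta\ge Rw\Delta^q$ holds for all time, and integrating it gives $A\le\Delta_0^{-1/R}$. On this event, therefore, $X_\infty\le X^0_\infty=0$. $_\square$

\section{The two minimization problems}

\begin{prop}\label{p-min}
There are feasible martingales $M^-$ and $M^+$ with the following properties.

\noindent $i)$ $\K(x^\pm)=\kappa_\pm$. For every minimizing sequence $z^n\in\X_\pm$ we have $\K(z^n-x^\pm)\to0$, and $\int_0^T|z^n-x^\pm|\,dt\to0$ in probability for each $T$.

\noindent $ii)$ $X^\pm_\infty=0$ a.s.\ on $\{A<\infty\}$.

\noindent $iii)$ $M_0^\pm=\E\int_0^\infty M^\pm x^\pm dt$. In the power case, $M_0^\pm=(1+R)\kappa_\pm$.

\noindent $iv)$ Let $F\in\F_t$, and let $z\ge0$ be progressively measurable and vanish before $t$. If $\int_t^\infty z\,ds=1$ on $F$ and $\K(\chi_Fz)<\infty$, then $\E_t\int_t^\infty M^-z\,ds=M_t^-$ on $F$.
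\end{prop}

\noindent\textbf{Proof} Fix a sign and omit it.

\smallskip\textbf{Step 1.} Let $z^n$ be a minimizing sequence. Since $\X$ is convex, \eqref{i3} gives $\limsup_{n,j\to\infty}\K(z^n-z^j)\le2\varepsilon\kappa$ for every $\varepsilon$. By \eqref{i2} the sequence is Cauchy in measure on each $[0,T]\times\Omega$. A subsequence thus converges a.e.\ to a progressively measurable $x\ge0$. Fatou's lemma gives $\K(x)\le\kappa$, $\int_0^\infty x\,dt\le1$ and $\K(z^n-x)\to0$. Interlacing two sequences shows that $x$ does not depend on the sequence. By \eqref{i2},
$$
\int_0^T|z^n-x|\,dt\le\varepsilon\int_0^Tw\,dt+k\int_0^\infty\Psi(z^n-x)\,dt .
$$
So the left side tends to zero in probability for finite $T$, and also for $T=\infty$ on $\{A<\infty\}$. On that event $\int_0^\infty x\,dt=1$.

\smallskip\textbf{Step 2.} Let $z\in\X$ have finite cost and let $|\theta|\le1$. The process $y=z^n+\theta(z-z^n)$ may take negative values, but its integral is $1$. Cutting $|y|$ off when its integral reaches $1$ produces an element of $\X$ of no greater cost. Hence $\K(y)\ge\kappa$. Letting $n\to\infty$ and using \eqref{i1}, we obtain
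$$
\kappa\le\K\big(x+\theta(z-x)\big)<\infty .
$$
So $\K(x)=\kappa$, and this function of $\theta$ is minimal at $0$. By convexity we may differentiate under the integral. With $m_t=\phi_t(x_t)$ this gives
\begin{equation}\label{foc}
\E\int_0^\infty m_tz_t\,dt=\E\int_0^\infty m_tx_t\,dt .
\end{equation}
The right side is at most $\K(2x)<\infty$.

\smallskip\textbf{Step 3.} Let $s\le t$, $h,h'>0$ and $F\in\F_s$. Compare \eqref{foc} for the plan $\chi_{[s,s+h]}/h$ and for the plan which replaces it on $F$ by $\chi_{[t,t+h']}/h'$. We get
$$
\E_s\,\frac1h\int_s^{s+h}m_u\,du=\E_s\,\frac1{h'}\int_t^{t+h'}m_u\,du .
$$
So the left side does not depend on $h$ and defines a martingale $M_s$, of which we take a c\`adl\`ag version. Lebesgue's differentiation theorem for the $L^1(\Q)$-valued function $s\mapsto m_s$ shows that $M=m$ a.e. This proves $i)$ and $ii)$, and \eqref{foc} with $z=\chi_{[0,1]}$ is $iii)$. For $iv)$, apply \eqref{foc} to the plans $\chi_{F'}z+\chi_{\Omega\setminus F'}\chi_{[t,t+1]}$, where $F'\subset F$ and $F'\in\F_t$. $_\square$

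\begin{prop}\label{p-gap}
$i)$ If $M$ is exhaustive, then $\kappa_-\le\K(x)\le\kappa_+$. If moreover $\kappa_-=\kappa_+$, then $M=M^-$.

\noindent $ii)$ If $\E[M_T^+X_T^-]\to0$ as $T\to\infty$, then $\kappa_-=\kappa_+$.
\end{prop}

\noindent\textbf{Proof of i)} We have $x\in\X_-$. For $z\in\X_+$, by \eqref{tan}, \eqref{ton} and \eqref{MX},
$$
\K(z)\ge\K(x)+M_0-\E\int_0^\infty Mx\,dt\ge\K(x).
$$
If $\kappa_-=\kappa_+$, the constant sequence $x$ is minimizing in $\X_-$, so $x=x^-$ a.e. $_\square$

\noindent\textbf{Proof of ii)} By \eqref{ton}, $\E\int_0^TM^+x^-dt=M_0^+-\E[M^+_TX^-_T]\to M_0^+$. Hence \eqref{tan} gives
$$
\kappa_-=\K(x^-)\ge\K(x^+)+\E\int_0^\infty M^+(x^--x^+)\,dt=\kappa_+ .\qquad_\square
$$

\section{Proofs of Theorems \ref{t-gen} and \ref{t-rec}}\label{s-proofE}

\noindent\textbf{Proof of Theorem \ref{t-gen}} By Proposition \ref{p-min}$\,ii)$ and Lemma \ref{l-pos}, both $M^-$ and $M^+$ are exhaustive. If $\kappa_-<\kappa_+$, they differ. If $\kappa_-=\kappa_+$, every exhaustive martingale equals $M^-$ by Proposition \ref{p-gap}. Now apply Proposition \ref{p-ver}. $_\square$

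\bigskip
\noindent\textbf{Proof of Theorem \ref{t-rec}} Let $M$ be any strictly positive martingale. Since $1/U'(G_tx_t)=\e^{-\gamma t}G_tM_t$, hypothesis \textbf{(H.1)} implies, for $s\ge t$,
$$
\frac{x_s}{x_t}\le\max_{i=0,1}\ \e^{-\gamma(s-t)/R_i}\Big(\frac{G_t}{G_s}\Big)^{1-1/R_i}\Big(\frac{M_s}{M_t}\Big)^{1/R_i}.
$$
As $R_i\ge1$, H\"older's inequality bounds the conditional expectation of the $i$-th term by
$$
\e^{-\gamma(s-t)/R_i}\,p(t,s)^{1-1/R_i}\le\e^{-\delta(s-t)}.
$$
Therefore
\begin{equation}\label{low}
\E_t\int_t^\infty x_s\,ds\le 2x_t/\delta,
\end{equation}
and in the power case the factor $2$ can be omitted.

Taking $M\equiv1$ we find $\E A<\infty$, so Theorem \ref{t-gen} applies. For exhaustive $M$ the left side of \eqref{low} is $X_t$, whence $X_T\le\e^{-\delta T/2}$. In particular $\E[M_T^+X_T^-]\to0$, and Proposition \ref{p-gap}$\,ii)$ proves $i)$.

In $ii)$, put $k=1/(1-\e^{-\delta(T-t)})$. By \eqref{low}, $\tilde X_T\le\e^{-\delta(T-t)}\tilde X_t$, so $k\tilde x/\tilde X_t$ has integral at least $1$ over $[t,T]$. Let $z$ be this process, started at $t$ and cut off when its integral reaches $1$. Then $\Lambda z^{1+R}=(k/\tilde X_t)^R\tilde Mz$. Lemma \ref{l-hold}$\,i)$ and \eqref{ton} give $Y_t\le k^R\tilde Y_t$, that is, $c_t\le k\tilde c_t$. The other bound follows by symmetry. $_\square$

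\section{Proofs of Theorems \ref{t-D} and \ref{t-test}}\label{s-proofD}

We begin with two lemmas for the power case and the bank account. They will be used again in Section \ref{s-Vck}.

\begin{lemma}\label{l-dp}
Let the filtration be Brownian. Let $r$ be a continuous function of a non-exploding solution $\xi$ of an autonomous stochastic differential equation with locally Lipschitz coefficients. Denote by $u_\pm(y)$ the value of $(1+R)\kappa_\pm$ when $\xi_0=y$. If $f$ is Borel and $0\le f\le u_\pm$, then $(c_t^\pm)^R\ge f(\xi_t)$ a.s.\ for every $t$.
\end{lemma}

\noindent\textbf{Proof} Regard $z\in\X_\pm$ as a functional of the Brownian path, and freeze the path up to time $t$. For almost every such path with $\int_0^tz\,ds<1$, the process $z_{t+\cdot}/(1-\int_0^tz\,ds)$ is a plan of the same class for the shifted Brownian motion. Hence
$$
\E_t\int_t^\infty\Lambda z^{1+R}ds\ge\Lambda_t\Big(1-\int_0^tz\,ds\Big)^{1+R}f(\xi_t).
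$$
Let $z$ run through a minimizing sequence and use Proposition \ref{p-min}$\,i)$. The right side tends in probability to $\Lambda_t(X_t^\pm)^{1+R}f(\xi_t)$. The left side tends in $L^1$ to $\E_t\int_t^\infty M^\pm x^\pm ds\le M_t^\pm X_t^\pm$. $_\square$

\begin{lemma}\label{l-erg}
If $(r_t)$ is stationary and ergodic with finite mean $\bar r$, then $A<\infty$ a.s.\ if and only if $\gamma>\alpha\bar r$.
\end{lemma}

\noindent\textbf{Proof} By the ergodic theorem, $t^{-1}\log w_t\to-(\gamma-\alpha\bar r)/R$, which gives sufficiency. If $A<\infty$ a.s., then $a_t=w_t^{-1}\int_t^\infty w\,ds$ is stationary and
$$
\log w_t+\log a_t=\log a_0-\int_0^t\frac{ds}{a_s}.
$$
Divide by $t$ and pass to the limit in probability to get $(\gamma-\alpha\bar r)/R=\E[1/a_0]>0$. $_\square$

\bigskip
In the rest of the section the state variable is $\xi=r$ if $\alpha<0$ and $\xi=-r$ if $\alpha>0$. The symbols $\OO,\mu,\sigma,\LL,u_\pm$ refer to $\xi$. Then $\Lambda_t=\exp\int_0^t\beta(\xi_s)\,ds$, where $\beta(y)=\gamma+|\alpha|y$ is increasing.

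\bigskip
\noindent\textbf{Proof of Theorem \ref{t-D}}

\smallskip\textbf{Step 1.} Solutions driven by the same Brownian motion do not cross. So the cost of each plan is non-decreasing in $\xi_0$, and $u_\pm$ are non-decreasing. We claim that for each $t$, a.s.,
\begin{equation}\label{sand}
u_\pm(\xi_t)\le(c_t^\pm)^R\le u_\pm(\xi_t+),
\end{equation}
and that $c_t^R\le u_+(\xi_t+)$ for every feasible $M$.

The lower bound is Lemma \ref{l-dp}. For the upper bounds fix a rational $y\in\OO$ and $z\in\X_\pm$ with $k=\E^y\int_0^\infty\Lambda z^{1+R}dt<\infty$. Let $z'$ be the plan $z$ run from time $t$ on the shifted Brownian motion. On $\{\xi_t\le y\}$ we have $\E_t\int_t^\infty\Lambda(z')^{1+R}ds\le k\Lambda_t$. On this event also $\E_t\int_t^\infty Mz'ds=M_t$. If $z\in\X_+$, this holds for every $M$ by \eqref{ton}. If $z\in\X_-$, it holds for $M^-$ by Proposition \ref{p-min}$\,iv)$ with $F=\{\xi_t\le y,\ \Lambda_t\le n\}$. Lemma \ref{l-hold}$\,i)$ now gives $c_t^R\le k$ on $\{\xi_t\le y\}$. Let $k$ decrease to $u_\pm(y)$ and then vary $y$.

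\smallskip\textbf{Step 2.} Fix a sign and omit it. The process $c$ is continuous, and \eqref{sand} holds at all rational times. A path started at $y$ lies on each side of $y$ at arbitrarily small rational times. Hence $u(y+)\le c_0^R\le u(y-)$. So $u$ is continuous, and for every initial point
\begin{equation}\label{feed}
c_t^\pm=u_\pm(\xi_t)^{1/R},\qquad X_\infty^\pm=\e^{-I_\pm}.
\end{equation}

Put $f=Ru^{1+1/R}-\beta u$. By \eqref{Mc} and the product rule, $u(\xi_t)-\int_0^tf(\xi_s)\,ds$ is a local martingale. Take any $g\in C^2(\OO)$ with $\LL g=f$. Then $(u-g)(\xi_t)$ is a local martingale for every initial point. Stopping at the exits from compact intervals shows that $u-g$ is an affine function of the scale function. Thus $u\in C^2(\OO)$ and \eqref{ode} holds. At a zero of $u$ we also have $u'=0$, and then $u\equiv0$ by uniqueness for \eqref{ode}.

\smallskip\textbf{Step 3.} If $M$ is exhaustive, then $\int_0^\infty c\,dt=\infty$ a.s., and $c\le c^+$ by Steps 1 and 2. This proves $ii)$. Conversely, if $I_+=\infty$ a.s., then $u_+>0$ and $M^+$ is exhaustive by \eqref{feed}. By \eqref{Mc} and Girsanov's theorem, the drift of $\xi$ under the belief $M^+/M_0^+$ is $\mu+\sigma^2u_+'/u_+$.

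\smallskip\textbf{Step 4.} Let $I_-=\infty$ a.s. The drift just found is at least $\mu$. By the comparison theorem for one-dimensional equations \cite[Chapter VI]{IW}, under the belief $M^+/M^+_0$ the path $(\xi_t)_{t\le T}$ lies above the solution with drift $\mu$, the same initial point and the same driving Brownian motion. The law of that solution is the $\Q$-law of $\xi$. By \eqref{feed}, $X_T^-$ is a non-increasing functional of the path. Therefore
$$
\E[M_T^+X_T^-]\le M_0^+\,\E X_T^-\to0 .
$$
By Proposition \ref{p-gap}, every exhaustive martingale equals $M^-$. This proves $i)$.

\smallskip\textbf{Step 5.} In the remaining case $M^+$ is exhaustive and $M^-$ is not. Proposition \ref{p-gap}$\,i)$ forces $\kappa_-<\kappa_+$, that is, $M_0^-<M_0^+$. Lemma \ref{l-cont} and Proposition \ref{p-ver} give $iii)$. $_\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{t-test}}

\smallskip\textbf{Step 1.} If $A<\infty$ a.s., then $I_-=\infty$ a.s.\ by Proposition \ref{p-min}$\,ii)$ and \eqref{feed}, so Theorem \ref{t-D}$\,i)$ applies.

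The event $\{A<\infty\}$ is invariant under time shifts. By the strong Markov property its probability, as a function of the initial point, is an affine function of the scale function. If the latter is unbounded, this probability is constant, and by L\'evy's zero--one law it is $0$ or $1$. If it is $0$ and an exhaustive martingale exists, Lemma \ref{l-cont} with $M^0=0$ gives a continuum of them. This proves $i)$. Together with Lemma \ref{l-erg} it also proves $iii)$.

\smallskip\textbf{Step 2.} Let $\xi$ be recurrent. It spends infinite time in every open interval, so a supporting belief exists if and only if $u_+>0$, that is, $\kappa_+>0$. The inequality $\gamma>\gamma_*$ means that $\limsup t^{-1}\log\E\Lambda_t>0$.

Suppose first that some non-zero solution of $(\LL+\beta)h=0$ has two zeros. The principal Dirichlet eigenvalue $\lambda$ of $\LL+\beta$ is then positive on every sufficiently large compact interval $J\subset\OO$. Take such a $J$ with $\xi_0$ in its interior. Let $0\le h\le1$ be the eigenfunction and $\tau$ the exit time from the interior of $J$. Then
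$$
S_t=\e^{-\lambda t}\Lambda_th(\xi_t)\chi_{\{t<\tau\}}
$$
is a martingale with $S_0>0$ and $D(S)\le RS_0/\lambda$. Thus $\kappa_+>0$ by Lemma \ref{l-hold}$\,ii)$. Also $\E\Lambda_t\ge S_0\e^{\lambda t}$, so $\gamma>\gamma_*$.

\smallskip\textbf{Step 3.} If no non-zero solution has two zeros, there is a solution $h>0$ on $\OO$; see \cite[Section XI.6]{Har}. We show that $\sup_t\E\Lambda_t<\infty$. This gives $\gamma\le\gamma_*$ and, by Lemma \ref{l-hold}$\,iii)$, $\kappa_+=0$, which completes the proof of $ii)$.

The bound is clear if $\beta\le0$ on $\OO$, so assume otherwise. In natural scale the state space is $\mathbb R$, and $h$ is strictly concave where $\beta>0$. A positive function cannot be strictly concave on all of $\mathbb R$, so $\beta$ has a zero $y_0\in\OO$. To the right of $y_0$, concavity and positivity make $h$ non-decreasing.

Fix $y_1<y_0$ in $\OO$ and put $\varepsilon=-\beta(y_1)>0$. Choose $g\in C^2(\OO)$ with $0\le g\le1$, $g=1$ to the left of $y_1$ and $g=0$ to the right of $y_0$. For a large constant $k$,
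$$
(\LL+\beta+\varepsilon)g\le kh,\qquad 1\le g+kh\qquad\text{on }\OO .
$$
The positive local martingale $\Lambda_th(\xi_t)$ has mean at most $h(\xi_0)$. It\^o's formula and Fatou's lemma therefore give
$$
\e^{\varepsilon t}\,\E[\Lambda_tg(\xi_t)]\le1+kh(\xi_0)\,\e^{\varepsilon t}/\varepsilon .
$$
Hence $\E\Lambda_t\le1+kh(\xi_0)(1+1/\varepsilon)$. $_\square$

\section{Vasicek model}\label{s-Vck}

Let a finite-dimensional Brownian motion $W$ generate the filtration, and let
\begin{equation}\label{Vck}
d\xi_t=-B\xi_t\,dt+\Sigma\,dW_t,\qquad r_t=\bar r+\ell\cdot\xi_t .
\end{equation}
Here $\xi_t,\ell\in\mathbb R^d$, the matrices are constant, and the eigenvalues of $B$ have positive real parts. Put
$$
\eta=(B^\top)^{-1}\ell,\qquad \gamma_*=\alpha\bar r-\tfrac12\alpha^2|\Sigma^\top\eta|^2 .
$$

\begin{theorem}\label{t-Vck}
Consider the power case with the bank account given by \eqref{Vck}. There is no supporting belief if $\gamma\le\gamma_*$, a continuum of them if $\gamma_*<\gamma\le\alpha\bar r$, and exactly one if $\gamma>\alpha\bar r$.
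\end{theorem}

\noindent\textbf{Proof}

\smallskip\textbf{Step 1.} From \eqref{Vck}, $\int_0^tr_s\,ds=\bar rt+\eta\cdot(\xi_0-\xi_t)+\eta\cdot\Sigma W_t$. So
$$
\Lambda_t=S_t\exp\big((\gamma-\gamma_*)t+\alpha\eta\cdot(\xi_t-\xi_0)\big),
$$
where $S$ is the exponential martingale of $-\alpha\eta\cdot\Sigma W$. Under $S_t\,d\Q$ the vector $\xi_t$ is Gaussian. Its mean and covariance are bounded in $t$, locally uniformly in $\xi_0$. In particular, \textbf{(H.2)} holds.

If $\gamma\le\gamma_*$, then $\E\Lambda_t$ is bounded and $\kappa_+=0$. An exhaustive martingale would have $0<\K(x)\le\kappa_+$, so there is none.

If $\gamma>\gamma_*$, then $D(S)$ is locally bounded in $\xi_0$. By Lemmas \ref{l-hold}$\,ii)$ and \ref{l-dp}, $c^+$ is a.e.\ bounded below by a positive constant on $\{|\xi_t|\le1\}$. The process $\xi$ approaches its stationary version, which is centred and ergodic, so it spends infinite time in the unit ball. Hence $M^+$ is exhaustive.

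\smallskip\textbf{Step 2.} Changing $\xi_0$ by $y$ changes $\int_0^tr_s\,ds$ by at most a constant times $|y|$, uniformly in $t$. So the event $\{A<\infty\}$ does not depend on $\xi_0$. By the flow property it is a tail event of the increments of $W$, and its probability is $0$ or $1$. By Lemma \ref{l-erg} it is $1$ exactly when $\gamma>\alpha\bar r$. For $\gamma_*<\gamma\le\alpha\bar r$ we conclude by Lemma \ref{l-cont} with $M^0=0$ and $M^1=M^+$.

\smallskip\textbf{Step 3.} Let $\gamma>\alpha\bar r$. H\"older's inequality gives $\int_0^\infty\Lambda z^{1+R}dt\ge A^{-R}$ for every plan. Hence $u_-(y)\ge\E^yA^{-R}$, which by Step 2 is bounded away from zero on balls. Let $\Theta_T$ be the time spent by $\xi$ in the ball of radius $n$ before $T$. By Lemma \ref{l-dp}, $X_T^-\le\e^{-\varepsilon_n\Theta_T}$ for some $\varepsilon_n>0$. Thus
\begin{equation}\label{split}
\E[M_T^+X_T^-]\le M_0^+\e^{-\varepsilon_nT/2}+\Big(\E[(M_T^+)^2]\,\Q(\Theta_T<T/2)\Big)^{1/2}.
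\end{equation}
Let $T\ge1$. By Lemma \ref{l-hold}$\,i)$, $\E[(M_T^+)^2]\le\E\int_T^{T+1}\Lambda_s^2\,ds\le\e^{k_1T}$. The functional $\int_0^T|\xi_t|\,dt$ has mean $O(T)$. Since $\e^{-Bt}$ is integrable, it is $O(\sqrt T)$-Lipschitz in Cameron--Martin directions. Gaussian concentration gives $\E\exp\int_0^T|\xi_t|\,dt\le\e^{k_2T}$, and so
$$
\Q(\Theta_T<T/2)\le\e^{(k_2-n/2)T}.
$$
The constants $k_1,k_2$ do not depend on $n$. For $n>2(k_1+k_2)$ the right side of \eqref{split} tends to zero. Proposition \ref{p-gap} and Theorem \ref{t-gen} finish the proof. $_\square$

\section{Invariant interval and square-root models}

The invariant interval model of \cite{S} is
$$
dr_t=\kappa\Big(\frac{a+b}2-r_t\Big)dt+\sigma(r_t-a)(b-r_t)\,dW_t,\qquad \kappa,\sigma>0 .
$$
It is positive recurrent on $(a,b)$ and symmetric about the midpoint. By Theorem \ref{t-test}$\,iii)$, it has exactly one supporting belief if and only if $\gamma>\alpha(a+b)/2$.

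Next let $\alpha\in(0,1)$ and $dr_t=(a-br_t)dt+\sigma\sqrt{r_t}\,dW_t$, where $b,\sigma>0$ and $2a\ge\sigma^2$. The bond price formula applied to the square-root process $\alpha r$ gives
$$
\gamma_*=\frac{2\alpha a}{b+\sqrt{b^2+2\alpha\sigma^2}}<\frac{\alpha a}b .
$$
By Theorems \ref{t-D} and \ref{t-test}, the three cases of Theorem \ref{t-Vck} hold with this $\gamma_*$ and $\bar r=a/b$.

\section{Further models in which recovery can fail}

We first treat the two models for which the value is shown in \cite{S} to be infinite. Taken as risk-neutral dynamics, they are supported for some drifts.

\begin{prop}
Let $\alpha\in(0,1)$, $\gamma>0$ and $\zeta_t=\zeta_0+\nu t+\sigma W_t$ with $\sigma>0$, in a Brownian filtration. Let $r=\zeta$ or $r=\e^\zeta$. There is exactly one supporting belief if $\nu<0$, a continuum of them if $\nu=0$, and none if $\nu>0$.
\end{prop}

\noindent\textbf{Proof} In both models $\zeta\le r\le\e^\zeta$, and \textbf{(H.3)} holds. If $\nu<0$, then $\int_0^\infty\e^{\zeta_t}dt<\infty$, so $A<\infty$ a.s.

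If $\nu>0$, use the plan $\chi_{[1,2]}$ to get $u_+(r_0)\le k\e^{-\alpha\zeta_0}$ for $\zeta_0\ge0$. Since $\zeta_t/t\to\nu$, we have $I_+<\infty$ a.s.

If $\nu=0$, the rate is recurrent. For $\varepsilon>0$, the event that $\zeta\le\zeta_0+1$ on $[0,1]$ and $\zeta\le\log\varepsilon$ on $[1,t]$ has probability of order $t^{-1/2}$. Hence $\gamma_*\le\alpha\varepsilon$ for every $\varepsilon$, and a supporting belief exists. By scaling, for large $t$ the probability that $\int_0^s\zeta_u\,du\ge t^{3/2}$ for all $s\in[t,2t]$ is bounded away from zero. For large $t$ this event implies $A\ge t$. So $\Q(A=\infty)>0$, and Theorems \ref{t-test}$\,i)$ and \ref{t-D} give a continuum. $_\square$

\begin{remark}
Let $r=\zeta$, $\nu=0$ and $\alpha=1/2$. The substitution
$$
u_+(r)=\sqrt2\,\sigma^{1/3}q\big(\sigma^{-2/3}(r-2\gamma)\big)
$$
turns \eqref{ode} into the second Painlev\'e equation $q''(s)=sq+2q^3$. Here $q$ is positive and non-increasing on $\mathbb R$, so the equation forces $q(+\infty)=0$. By the classification of decaying solutions in \cite{HM}, $q$ is the Hastings--McLeod solution. The Markovian belief of Theorem \ref{t-D} is thus explicit in this model.
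\end{remark}

Finally, the condition $\kappa_-=\kappa_+$ in Theorem \ref{t-gen} is not automatic, and Theorem \ref{t-test}$\,i)$ does not extend to all short-rate processes.

\begin{prop}
In the power case there is a two-valued short-rate process for which $A$ is bounded and there are at least two supporting beliefs.
\end{prop}

\noindent\textbf{Proof} Let $\tau$ be exponential with mean $1$, and let $\chi_{\{\tau\le t\}}$ generate the filtration. Define $r$ by $\gamma-\alpha r_t=-2$ on $[\tau,2\tau)$ and $\gamma-\alpha r_t=2$ elsewhere. Then $\Lambda_t=\e^{2t}$ for $t\le\tau$ and $\Lambda_t=\e^{2|t-2\tau|}$ for $t\ge\tau$. So $A\le3R/2$, and both $M^\pm$ are exhaustive.

The martingale $S_t=\e^t\chi_{\{t<\tau\}}$ has $D(S)=R$. By Lemma \ref{l-hold}$\,ii)$ and Proposition \ref{p-min}$\,i)$, $\E\int_0^\infty Sx^+dt=1$.

The plan $z=\chi_{[2\tau,2\tau+1]}$ has $\int_0^\infty\Lambda z^{1+R}dt\le\e^2$. By Proposition \ref{p-min}$\,iv)$ with $F=\{t<\tau\}$ and Lemma \ref{l-hold}$\,i)$, we have $c_t^-\le\e^{2(1-t)/R}$ for $t<\tau$. Hence $X^-$ stays above a constant $\varepsilon>0$ before $\tau$. By \eqref{ton}, $\E\int_0^\infty Sx^-dt\le1-\varepsilon$, and so $M^-\ne M^+$. $_\square$

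\end{document}
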